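# The Scan–Memory Cost of Selecting High-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that select interactions of categorical features either scan the database repeatedly or keep a compact summary of it, as Random Intersection Chains does. We ask how far scans and memory can be reduced together. Suppose that there are $p$ binary features, and that some interaction of order at most $\ell$ has frequency at least $\theta$ and confidence at least $(1+\rho)/2$. A stored subsample of $O(p\ell\log p/(\theta\rho^2))$ bits suffices to find a comparable interaction. We prove that an algorithm with $m$ bits of memory, making $R$ scans in a fixed order over polynomially many independent observations, needs

$$Rm\ge \frac{p^{1-\delta}\,\ell}{\theta\rho^2}.$$

Here $\delta>0$ is any constant, $p^\delta\le\ell\le p$, $\theta\rho^2$ is at least inverse polynomial, and $\theta$ is below a constant that depends on $\delta$ and on these polynomials. The bound is unconditional, holds for every $R$, and applies even when the output may be any classifier noticeably better than guessing. In this range the subsample is therefore optimal in all four parameters, up to a factor $O(p^\delta\log p)$. As a consequence, agnostic learning of conjunctions or halfspaces from polynomially many observations needs $Rm\ge p^{2-\delta}/\varepsilon^2$, for excess error $\varepsilon$ between an inverse polynomial and a small constant.

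## 1. Introduction

A combination of feature values can predict a label even though its small subcombinations say nothing about it. Finding such a combination in a large database consumes two resources besides arithmetic: scans of the data, and memory that is carried from one record to the next.

Association rule mining has long traded one resource for the other. Apriori (Agrawal and Srikant, 1994) makes one scan for each order of interaction. Sampling methods keep a random part of the database in memory (Toivonen, 1996; Riondato and Upfal, 2014). *Random Intersection Trees* (Shah and Meinshausen, 2014) reaches high orders directly by intersecting random observations. *Random Intersection Chains* (Lin and Gao, 2021) condenses an arbitrarily long sequence of observations into two vectors of length $p$, and estimates frequency and confidence from these vectors alone. This suggests that abundant data, or a few further scans, might make up for a small memory. We show that in the worst case they do so only to a limited extent.

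Liberty et al. (2016) proved that subsampling is essentially the smallest way to sketch itemset frequencies. A sketch, however, must answer arbitrary queries without returning to the data. An interaction selector has to produce only one pattern, and it may scan again.

Another line of work bounds the memory of learning algorithms. Raz (2016) showed that learning parities in one pass takes quadratic memory or exponentially many observations. This was extended to sparse parities (Kol et al., 2017), to classes with an extractor property (Garg et al., 2018), and to noisy labels (Garg et al., 2021). Recent preprints obtain the optimal dependence on the noise (arXiv:2612.49123; arXiv:2612.50783) and one-pass bounds for statistical testing (arXiv:2612.42591). For parities, bounds are also known for two passes (Garg et al., 2019) and for any constant number of passes (Lyu et al., 2023). The usual route from parities to conjunctions uses a parity of a few features (see Feldman, 2012). At constant noise such a parity is determined by $O(\log p)$ records, so this route gives no more than nearly linear memory.

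Closer to statistical practice, Dagan and Shamir (2018) give multi-pass bounds for detecting weak correlations, and Garg et al. (2026) study planted structures. Brown et al. (2022) show that several natural classifiers need as much memory as a stored sample when the stream is short. Their bounds are for one pass and decay in inverse proportion to the number of observations. They leave several passes as an open problem.

We prove a bound for interaction selection that allows any number of scans and any polynomial number of observations. The argument has four steps.

1. Let the label depend on a short secret, which picks a few features, and on a long secret, a table from which each record reads a few entries.
2. Run the $R$ scans side by side, as one scan with $Rm$ bits and a boundary condition.
3. Show that, for almost every short secret, the algorithm holds only about $Rm/p$ bits on the relevant features over each dyadic interval of records.
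4. Show that the long secret goes unnoticed until this number approaches $\ell/(\theta\rho^2)$.

Our contributions are the following: (1) a lower bound on the product of scans and memory that nearly matches subsampling, under the conditions stated in the abstract; (2) consequences for the number of chains and for agnostic learning; (3) a decomposition theorem for algorithms that scan repeatedly; (4) a one-sided inequality for weak signals with limited independence, which yields the factor $1/(\theta\rho^2)$.

Section 2 fixes the model. Section 3 presents the subsampling algorithm and the hard distributions. Section 4 states the lower bound, and Section 5 states the results behind it. Section 6 concludes. All proofs are in Appendix A.

## 2. Preliminaries

An observation is a pair $(X,Y)$, where $X$ consists of $p$ binary features and $Y\in\{\pm1\}$. Lower bounds for binary features also apply when more categories are allowed. An *interaction* $s$ of order $j$ prescribes the values of $j$ features, and we write $s\subseteq X$ when $X$ has these values. Its frequency and confidence are

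$$p_s=\mathbb P(s\subseteq X),\qquad q_s=\mathbb P(Y=1\mid s\subseteq X).$$

We call $s$ a *$(\theta,\rho)$-interaction* if $p_s\ge\theta$ and $q_s\ge(1+\rho)/2$. When the two classes are equally likely, the classifier that predicts $1$ exactly when $s\subseteq X$ has accuracy

$$\tfrac12+p_s(2q_s-1).\tag{1}$$

The database consists of $N$ independent observations. An *algorithm with $R$ scans and $m\ge1$ bits* reads the database $R$ times from the first record to the last. Between records it keeps a state in $\{0,1\}^m$. The new state may be any function of the old state, the current record, its position, the number of the scan, and a random string that is not charged to memory. The output is a function of the last state and the random string. Running time is unrestricted.

For $f:\{\pm1\}^n\to\mathbb R$, write $f(z)=\sum_I\hat f(I)\prod_{u\in I}z_u$, and let $f^{=j}$ be the part of degree $j$. The same polynomial defines $f(c)$ for $c\in[-1,1]^n$. It is the mean of $f$ under independent signs with means $c_u$. In particular $f(0)$ is the uniform mean, and $f(c)\ge0$ whenever $f\ge0$.

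We use two forms of the hypercontractive inequality (O'Donnell, 2014, Chapter 9). With norms taken under the uniform distribution, for $0\le\lambda\le1$ and $r\ge2$,

$$\sum_I\lambda^{|I|}\hat f(I)^2\le\|f\|_{1+\lambda}^2,\tag{2}$$

$$\|f^{=j}\|_r\le(r-1)^{j/2}\|f^{=j}\|_2.\tag{3}$$

## 3. Subsamples and Hidden Interactions

We first give the benchmark algorithm, and then the distributions on which it cannot be substantially improved.

### 3.1 A Basic Algorithm

**Algorithm 1 (stored subsample).**

1. Store the first $N_0$ observations.
2. For every interaction $s$ of order at most $\ell$, compute the sample means $\hat p_s$ of $\mathbf 1_{\{s\subseteq X\}}$ and $\hat\mu_s$ of $Y\mathbf 1_{\{s\subseteq X\}}$.
3. Return any $s$ with $\hat p_s\ge3\theta/4$ and $\hat\mu_s\ge3\rho\hat p_s/4$.

Its guarantee is a standard sampling bound.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $p\ge2$, $\theta,\rho\in(0,1]$ and $N\ge N_0=\lceil c_0\ell\log p/(\theta\rho^2)\rceil$. If a $(\theta,\rho)$-interaction of order at most $\ell$ exists, then Algorithm 1 returns a $(\theta/2,\rho/2)$-interaction with probability at least $1-1/p$. It uses one scan and $O(p\ell\log p/(\theta\rho^2))$ bits.*

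### 3.2 Interactions with Two Secrets

Let $k$ be a positive integer with $2k\le\ell\le p$, and suppose that $\theta\le8^{-k}$. Put

$$a=\lfloor p/(2k)\rfloor,\qquad n=\lfloor\ell/(2k)\rfloor,\qquad\beta=8\theta^{1/k}.$$

A record contains a uniform array $x\in\{\pm1\}^{k\times a}$ and an independent uniform *address* $J\in[n]^k$. Its binary features are the indicators $\mathbf 1_{\{x_{ij}=1\}}$ for $i\in[k]$, $j\in[a]$, and $\mathbf 1_{\{J_i\ne j\}}$ for $i\in[k]$, $j\in[n]$. Any remaining features are constant.

The short secret $T$ is uniform in $[a]^k$. The long secret $\sigma\in\{-1,0,1\}^{k\times n}$ is independent of $T$. Its entries are independent, and each equals $1$ with probability $\beta/2$ and $-1$ with probability $\beta/2$. Given the secrets, the distribution $\mathbb P_{T,\sigma}$ is defined by

$$\mathbb E[Y\mid x,J]=\rho\prod_{i=1}^k x_{i,T_i}\,\sigma_{i,J_i}.\tag{4}$$

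Any set of features that omits one of the $x_{i,T_i}$ is independent of the label. Thus the hierarchy assumption fails, which is the situation that random intersections were designed for.

Call $\sigma$ *typical* if each of its $k$ rows has at least $\beta n/4$ entries equal to $1$.

**Lemma 2.** *Under every $\mathbb P_{T,\sigma}$ the classes are equally likely. If $\sigma$ is typical, there is a $(\theta,\rho)$-interaction of order at most $\ell$. The table $\sigma$ is typical with probability at least $1-ke^{-\beta n/16}$.*

Informally, a record is useful for most values of $T$ only if nearly all of it is kept, and the effect of $\sigma$ becomes visible only when about $\ell/(\theta\rho^2)$ records are compared. The next section confirms that these two costs multiply.

## 4. Computational Complexity

### 4.1 Complexity of Interaction Selection

The following is our main result.

**Theorem 3.** *For every $\delta\in(0,1)$ and $C\ge1$ there are $\theta^*>0$ and $p_0$ such that the following holds for $p\ge p_0$. Let*

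$$p^\delta\le\ell\le p,\qquad0<\theta\le\theta^*,\qquad0<\rho\le1,\qquad\theta\rho^2\ge p^{-C}.$$

*Consider an algorithm with $R$ scans and $m$ bits that reads a database of at most $p^C$ observations and returns a classifier. Suppose that*

$$Rm\le\frac{p^{1-\delta}\ell}{\theta\rho^2}.\tag{5}$$

*Then there is a distribution with equally likely classes and a $(\theta,\rho)$-interaction of order at most $\ell$ on which, with probability at least $1-p^{-C}$, the returned classifier has accuracy at most $\frac12+p^{-2C}$.*

By (1), a $(\theta/2,\rho/2)$-interaction of any order has accuracy at least $\frac12+p^{-C}/4$. So an algorithm satisfying (5) returns one with probability at most $p^{-C}$ on this distribution.

Whenever $N_0\le N\le p^C$, Algorithm 1 therefore minimizes the product of scans and memory up to a factor $O(p^\delta\log p)$. In particular, $p^{o(1)}$ scans cannot lower the exponent of the memory requirement by more than $\delta$. The case $\rho=1$ is included, so the conclusion covers rules that are never wrong.

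### 4.2 Complexity of Chains and of Agnostic Learning

Lin and Gao store a chain as its first observation together with one counter for each feature. Longer chains reduce the variance of their estimators. The next corollary limits what length can achieve, however the chains are processed afterwards.

**Corollary 4.** *Let the parameters be as in Theorem 3. Consider a procedure that builds $M$ chains of arbitrary lengths in one scan over at most $p^C$ independent observations, and then uses only the chains and the class counts. Suppose that it returns a $(\theta/2,\rho/2)$-interaction with probability at least $1/2$ whenever a $(\theta,\rho)$-interaction of order at most $\ell$ exists. Then*

$$M=\Omega\!\left(\frac{\ell}{p^\delta\,\theta\rho^2\log p}\right),$$

*where the implied constant depends only on $C$.*

Theorem 3 places no restriction on the form of the output, so it also applies to learning.

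**Corollary 5.** *For every $\delta\in(0,1)$ and $C\ge1$ there is $\varepsilon^*>0$ such that the following holds for large $p$ and $p^{-C/2}\le\varepsilon\le\varepsilon^*$. Suppose that an algorithm with $R$ scans and $m$ bits uses at most $p^C$ observations and, for every distribution, returns with probability at least $1/2$ a classifier whose error exceeds that of the best conjunction by at most $\varepsilon$. Then*

$$Rm\ge p^{2-\delta}/\varepsilon^2.$$

*The same holds with halfspaces in place of conjunctions.*

Both classes have VC dimension $O(p)$. Hence one scan that stores $O(p/\varepsilon^2)$ observations, or $O(p^2/\varepsilon^2)$ bits, is sufficient.

## 5. Indistinguishability Analysis

In this section $N\ge2$ is a power of two. Fix the addresses $J^{(1)},\dots,J^{(N)}$, which the algorithm may then know in advance. Let $\mathbb P_0$ be the distribution under which the pairs $\omega_u=(x^{(u)},Y^{(u)})$ are independent and uniform. Define

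$$z_u=Y^{(u)}\prod_{i=1}^kx^{(u)}_{i,T_i},\qquad c_u=\rho\prod_{i=1}^k\sigma_{i,J_i^{(u)}}.$$

By (4), $\mathbb P_{T,\sigma}$ has density $\prod_u(1+c_uz_u)$ with respect to $\mathbb P_0$. Therefore, for every event $E$,

$$\mathbb P_{T,\sigma}(E)=f_E(c),\qquad\text{where }f_E(z)=\mathbb P_0(E\mid z).\tag{6}$$

We first describe the functions $f_E$ that an algorithm can produce. A *dyadic interval* is $[N]$ or an interval obtained from it by repeated halving.

**Definition.** Let $W\ge0$ and let $\mathcal I$ be a dyadic interval. A function $f$ on $\{\pm1\}^{\mathcal I}$ is *$W$-decomposable* if

- $0\le f\le e^W$ and $f(0)\le1$, and
- when $|\mathcal I|>1$, $f$ is a finite convex combination of products $f_1f_2$, where $f_1$ and $f_2$ are $W$-decomposable on the left and right halves of $\mathcal I$.

The point of the definition is that the same bound $e^W$ holds at every level.

**Theorem 6.** *Consider a deterministic algorithm with $R$ scans and $m$ bits, where $Rm\le S$. Let $\mathbf w$ be the tuple of its states at the ends of the scans. Let $0<\alpha\le1/2$ and $W=1+3\alpha S$. There are events $G_T$, for $T\in[a]^k$, such that*

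$$\mathbb E_T\,\mathbb P_0(G_T^c)\le2N2^{-S}+N^4\alpha^{-1}(\alpha a)^{-k},\tag{7}$$

*and such that, for every $T$ and every $w$ with $\mathbb P_0(\mathbf w=w)>0$, the function*

$$z\mapsto\frac{\mathbb P_0(\mathbf w=w,\ G_T\mid z)}{\mathbb P_0(\mathbf w=w)}$$

*is $W$-decomposable.*

We will take $\alpha$ slightly larger than $1/p$, so that $W$ is roughly $Rm/p$. Running several passes side by side is a familiar device (see Garg et al., 2019). What matters here is that the conclusion is relative to the probability of each boundary value $w$. We therefore never pay for the number of such values.

Next we describe the vector $c$.

**Definition.** A random vector $c\in[-1,1]^N$ is a *$(d,\kappa)$-signal* if $c_u=\rho g_u\xi_u$ and $\kappa=\vartheta\rho^2$, where $\rho,\vartheta\in(0,1]$, the vectors $g\in\{0,1\}^N$ and $\xi\in\{\pm1\}^N$ are independent, and

$$\mathbb E\prod_{u\in U}\xi_u=0,\qquad\mathbb E\prod_{u\in U}g_u\le\vartheta^{|U|}\qquad\text{whenever }1\le|U|\le d.$$

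The first condition says that any $d$ or fewer of the signs are independent and uniform. Obtaining such signs from sparse parities on an expanding set system is standard (see Mossel et al., 2006).

**Lemma 7.** *Let $0<\gamma<1/2$ and $1\le d\le n$, and suppose that $\psi=N2^k(d/n)^{\gamma k}\le1/2$. With probability at least $1-2\psi$ over the addresses, the vector $c$, which is random through $\sigma$, is a $(d,\kappa)$-signal with $\kappa=\beta^{(1-\gamma)k}\rho^2$.*

The last result shows that such a signal cannot noticeably decrease a decomposable function.

**Theorem 8.** *Let $r\ge4$ be even, $d\ge r$ and $\kappa\le2^{-r^2}$. Put $A=\exp(2^{r^2}\kappa W)$ and $K=\lfloor d/r\rfloor$. For every $(d,\kappa)$-signal $c$ and every $W$-decomposable $f$ on $\{\pm1\}^N$,*

$$\mathbb Ef(c)\ge f(0)-\Delta,\qquad\Delta=(16A^2)^{r-1}\,2^{-KN^{-3/r}/2}.$$

For fixed $r$, the error is small once $d$ is much larger than $N^{3/r}(1+\kappa W)$. A one-sided bound is enough for our purpose, because two distributions are close if one nearly dominates the other.

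The idea that limited independence together with noise fools bounded-memory tests is due to Haramaty et al. (2018) and Forbes and Kelley (2018). We also borrow their use of low-degree truncation. Their error bounds grow with the number of states, which here is $2^{Rm}$. In Theorem 8 the corresponding exponent is proportional to $\kappa W$, or roughly $\theta\rho^2Rm/p$.

## 6. Conclusion

For interactions of order up to $\ell\ge p^\delta$, with small enough frequency and polynomially many observations, the optimal product of scans and memory is $p\ell/(\theta\rho^2)$ up to a factor $O(p^\delta\log p)$. A method that does substantially better in this model must rely on further assumptions about the data.

The result has three limitations. It does not cover interactions of constant order. The scans must follow one fixed order, so reshuffling and random access are excluded. Finally, the optimal product is attained by a single scan, and we do not claim that $R$ scans can always save a factor $R$ in memory.

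## Appendix A.

**Proof of Theorem 1.** There are at most $(2p+1)^\ell$ interactions of order at most $\ell$. Put $\mu_s=p_s(2q_s-1)$. The variables $\mathbf 1_{\{s\subseteq X\}}$ and $Y\mathbf 1_{\{s\subseteq X\}}$ are bounded by $1$ in absolute value and have variance at most $p_s$. By Bernstein's inequality, the bounds

$$|\hat p_s-p_s|\le\frac\rho{20}\max\{p_s,\theta\},\qquad|\hat\mu_s-\mu_s|\le\frac\rho{20}\max\{p_s,\theta\}$$

fail for a given $s$ with probability at most $4\exp(-\Omega(N_0\theta\rho^2))$. For large $c_0$, they hold for all $s$ with probability at least $1-1/p$. Assume that they do.

A $(\theta,\rho)$-interaction has $0.95p_s\le\hat p_s\le1.05p_s$ and $\hat\mu_s\ge0.95\rho p_s$, so it passes the test. Conversely, let $s$ pass. Then $p_s\ge\theta/2$, since otherwise $\hat p_s\le0.55\theta$. Both errors are therefore at most $\rho p_s/10$, and

$$\mu_s\ge\tfrac34\rho\cdot0.9p_s-0.1\rho p_s\ge\rho p_s/2.\qquad\blacksquare$$

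**Proof of Lemma 2.** The right side of (4) has mean zero, so the classes are equally likely. Let $s$ require $x_{i,T_i}=1$ for every $i$, and $J_i\ne j$ for every $(i,j)$ with $\sigma_{ij}\ne1$. Its order is at most $k+kn\le\ell$. When $s\subseteq X$, every factor in the product in (4) equals $1$. For typical $\sigma$ we thus have $q_s=(1+\rho)/2$ and $p_s\ge2^{-k}(\beta/4)^k=\theta$. The last claim is the Chernoff bound for $k$ binomial variables with mean $\beta n/2$. $\blacksquare$

**Proof of Theorem 3.** We use Theorem 6, Lemma 7 and Theorem 8, whose proofs below do not depend on this one.

*Constants.* Put $\eta=\delta/5$ and $\gamma=\eta/C$. Let $r$ be an even integer with $r\ge3(C+1)/\eta$, and set

$$k=\lceil9C/(\eta\gamma)\rceil,\qquad\theta^*=(8^k2^{r^2})^{-2}.$$

Implied constants below depend only on $\delta$ and $C$, and $p$ is large. Draw $T$ and $\sigma$ as in Section 3.2. Since $\theta\ge p^{-C}$, we have $\beta\ge p^{-\eta}$. Also $n=\Omega(p^{5\eta})$. By Lemma 2, $\sigma$ is typical with probability at least $1/2$.

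*From a classifier to a test.* Let $h$ be the returned classifier, with values in $\{\pm1\}$. Let $\operatorname{adv}(h)=\mathbb E_{T,\sigma}[Yh(X)]$ for a fresh observation, so that its accuracy is $(1+\operatorname{adv}(h))/2$.

Append two observations $(X',Y')$ and $(X'',Y'')$ to the database. Ignore them until the last scan, and then use one extra bit to compute

$$b=Y'h(X')\,Y''h(X'').$$

Append further ignored records so that the length $N$ is a power of two with $N\le p^{C+1}$. The modified algorithm satisfies $R(m+1)\le S$, where

$$S=2p^{1-\delta}\ell/(\theta\rho^2)\ge p.$$

Under $\mathbb P_0$ the sign $b$ has mean zero. Under $\mathbb P_{T,\sigma}$, with random addresses, its mean is $\mathbb E[\operatorname{adv}(h)^2]$.

*Parameters.* Take $d=\lfloor np^{-\eta}\rfloor$ in Lemma 7. Then $\psi\le2^kp^{C+1-9C}=O(p^{-7C})$. Fix addresses for which the conclusion of that lemma holds, and fix the random string of the algorithm. Since $\kappa\le8^k\theta^{1-\gamma}\rho^2$, we have both

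$$\kappa\le8^k\sqrt{\theta^*}=2^{-r^2}\qquad\text{and}\qquad\kappa\le8^kp^\eta\theta\rho^2.$$

Take $\alpha=p^\eta/a$ in Theorem 6. As $\eta k\ge45C$, the right side of (7) is at most

$$2N2^{-p}+p^{4C+5-\eta k}=O(p^{-7C}).$$

Moreover $W=O(p^{-4\eta}\ell/(\theta\rho^2))$ and $N^{3/r}\le p^\eta$. It follows that

$$\kappa W=O(p^{-3\eta}\ell),\qquad KN^{-3/r}=\Omega(p^{-2\eta}\ell).$$

Because $\ell\ge p^{5\eta}$, the error in Theorem 8 satisfies $\Delta\le\exp(-\Omega(p^{3\eta}))$.

*Comparison of the distributions.* Let $\mathbb P_T=\mathbb E_\sigma\mathbb P_{T,\sigma}$. Apply Theorem 8 to the function in Theorem 6 and use (6). This gives, for every $w$,

$$\mathbb P_T(\mathbf w=w)\ge\mathbb P_T(\mathbf w=w,G_T)\ge\mathbb P_0(\mathbf w=w,G_T)-\Delta\,\mathbb P_0(\mathbf w=w).$$

The total variation distance between the two laws of $\mathbf w$ is therefore

$$\sum_w\big(\mathbb P_0(\mathbf w=w)-\mathbb P_T(\mathbf w=w)\big)_+\le\mathbb P_0(G_T^c)+\Delta.$$

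The sign $b$ is a function of $\mathbf w$. Averaging over $T$, the random string and the addresses, including the exceptional addresses, we obtain

$$\mathbb E[\operatorname{adv}(h)^2]=O(p^{-7C}).$$

The same bound, with twice the constant, holds for some fixed $T$ and some typical $\sigma$. For this pair, Markov's inequality shows that $|\operatorname{adv}(h)|>p^{-2C}$ has probability $O(p^{-3C})\le p^{-C}$. Lemma 2 supplies the required interaction. $\blacksquare$

**Proof of Corollary 4.** Every counter is at most $p^C$. The procedure is thus an algorithm with one scan and $O(Mp\log p)$ bits. By (1) and Theorem 3, it cannot satisfy (5). $\blacksquare$

**Proof of Corollary 5.** Apply Theorem 3 with $\delta/2$ in place of $\delta$. Take $\ell=p$, $\theta=\theta^*$, $\rho=2\varepsilon/\theta^*$ and $\varepsilon^*=\theta^*/2$. Then $\theta\rho^2=4\varepsilon^2/\theta^*\ge p^{-C}$.

On the distributions in that theorem, (1) shows that some conjunction has accuracy at least $\frac12+2\varepsilon$. The learner must therefore reach accuracy $\frac12+\varepsilon>\frac12+p^{-2C}$ with probability at least $1/2$. Hence

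$$Rm>\frac{\theta^*p^{2-\delta/2}}{4\varepsilon^2}\ge\frac{p^{2-\delta}}{\varepsilon^2}$$

for large $p$. Every conjunction is a halfspace, which gives the last claim. $\blacksquare$

**Proof of Theorem 6.**

*Step 1: running the scans side by side.* Let $\mathcal V=(\{0,1\}^m)^R$, so that $|\mathcal V|\le2^S$. Define $\Phi_u(v,\omega)$ by applying to the $i$-th component of $v$ the update used at record $u$ of scan $i$. A *run* is a sequence in $\mathcal V$ with $v_u=\Phi_u(v_{u-1},\omega_u)$. For $t'\le t$, let $\varphi_{t',t}(v,w)$ be the $\mathbb P_0$-probability that the run started with $v_{t'}=v$ has $v_t=w$.

The *true run* lists the states that the algorithm actually holds at each position of each scan. For $w=(w_1,\dots,w_R)$, put $w^-=(w_0,w_1,\dots,w_{R-1})$, where $w_0$ is the initial state. Induction over the scans shows that $\mathbf w=w$ if and only if the run started at $w^-$ ends at $w$. In that case it is the true run. In particular,

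$$\mathbb P_0(\mathbf w=w)=\varphi_{0,N}(w^-,w).\tag{8}$$

*Step 2: exposed secrets.* For $1\le u\le t\le N$ and states $v,w$ with $\varphi_{u-1,t}(v,w)>0$, define

$$F(\omega)=\left(\frac{\varphi_{u,t}(\Phi_u(v,\omega),w)}{\varphi_{u-1,t}(v,w)}\right)^{1-\alpha}.$$

The ratio has mean one for uniform $\omega$. Hence $\|F\|_{1/(1-\alpha)}=1$ and $\mathbb E_0F\le1$.

Say that $T$ is *exposed at* $(u,t,v,w)$ if $|\mathbb E_0[F(\omega_u)z_u]|>1/N$. When $\varphi_{u-1,t}(v,w)=0$, no $T$ is exposed. As $T$ varies, $z_u$ ranges over distinct monomials of degree $k+1$ in $\omega_u$. Inequality (2) with $\lambda=\alpha/(1-\alpha)\ge\alpha$ gives

$$\sum_T\big(\mathbb E_0[F(\omega_u)z_u]\big)^2\le\alpha^{-(k+1)}.$$

So the fraction of secrets exposed at a given quadruple is at most

$$N^2\alpha^{-1}(\alpha a)^{-k}.\tag{9}$$

If $T$ is not exposed, then for either sign,

$$\mathbb E_0[F\mid z_u=\pm1]=\mathbb E_0F\pm\mathbb E_0[Fz_u]\le1+1/N.\tag{10}$$

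*Step 3: the events $G_T$.* Let $\tau=8^{-S}$. Call a run *regular on* a dyadic interval $(t',t]$ if

- (a) $\varphi_{t',t}(v_{t'},v_t)\ge\tau$, and
- (b) $T$ is not exposed at $(u,t,v_{u-1},v_t)$ for any $u\in(t',t]$.

Let $G_T$ be the event that the true run is regular on every dyadic interval.

If the true run has $v_{t'}=v$ and $v_t=w$, then the records in $(t',t]$ lead from $v$ to $w$. The latter event has probability $\varphi_{t',t}(v,w)$. A union bound over $v$ and $w$ shows that (a) fails on a given interval with probability at most $4^S\tau=2^{-S}$. There are fewer than $2N$ dyadic intervals.

For a fixed database, the true run does not depend on $T$, and the conditions (b) involve at most $N^2$ quadruples. Together with (9), this proves (7).

*Step 4: a bound for every $z$.* Fix $T$, an interval $(t',t]$, states $v,w$ and a vector $z$. Consider the run started with $v_{t'}=v$. Let $Z_u=\varphi_{u,t}(v_u,w)^{1-\alpha}$ if $T$ is not exposed at $(i,t,v_{i-1},w)$ for any $i\in(t',u]$, and let $Z_u=0$ otherwise.

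Given $z$, the records are independent. So (10) gives

$$\mathbb E_0[Z_u\mid z,\omega_{t'+1},\dots,\omega_{u-1}]\le(1+1/N)Z_{u-1}.$$

This also holds when $\varphi_{u-1,t}(v_{u-1},w)=0$, because then $Z_u=0$ for every $\omega_u$. The variable $Z_t$ is the indicator that the run ends at $w$ and satisfies (b). Consequently,

$$\mathbb P_0(\text{the run ends at }w\text{ and satisfies (b)}\mid z)\le e\,\varphi_{t',t}(v,w)^{1-\alpha}.\tag{11}$$

*Step 5: the decomposition.* Fix $T$. Let $\mathcal I=(t',t]$ be dyadic, and let $\mathcal K$ be a set of pairs $(\bar t,\bar w)$ with $t\le\bar t\le N$ and $\bar w\in\mathcal V$. Let $E(\mathcal I,v,w,\mathcal K)$ be the event that the run started with $v_{t'}=v$

- ends with $v_t=w$,
- is regular on every dyadic interval contained in $\mathcal I$, including $\mathcal I$, and
- has $T$ unexposed at $(u,\bar t,v_{u-1},\bar w)$ for all $u\in\mathcal I$ and $(\bar t,\bar w)\in\mathcal K$.

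This event depends only on the records in $\mathcal I$, and it is empty if $\varphi_{t',t}(v,w)<\tau$. In that case put $f_{\mathcal I,v,w,\mathcal K}=0$, which is $W$-decomposable. Otherwise put

$$f_{\mathcal I,v,w,\mathcal K}(z)=\frac{\mathbb P_0(E(\mathcal I,v,w,\mathcal K)\mid z)}{\varphi_{t',t}(v,w)}.$$

This function is nonnegative and has mean at most one. By (11), it is at most $e\tau^{-\alpha}\le e^W$.

Suppose that $|\mathcal I|>1$ and $\varphi_{t',t}(v,w)\ge\tau$. Let $\mathcal I_1=(t',i]$ and $\mathcal I_2=(i,t]$ be the two halves, and put $\mathcal K^+=\mathcal K\cup\{(t,w)\}$. The added pair expresses condition (b) for $\mathcal I$. Thus $E(\mathcal I,v,w,\mathcal K)$ is the disjoint union, over the middle state $v'$, of the events

$$E(\mathcal I_1,v,v',\mathcal K^+)\cap E(\mathcal I_2,v',w,\mathcal K^+).$$

The two halves are independent given $z$. Hence

$$f_{\mathcal I,v,w,\mathcal K}=\sum_{v'}\frac{\varphi_{t',i}(v,v')\,\varphi_{i,t}(v',w)}{\varphi_{t',t}(v,w)}\,f_{\mathcal I_1,v,v',\mathcal K^+}\,f_{\mathcal I_2,v',w,\mathcal K^+}.$$

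The weights are nonnegative and sum to one. By induction on $|\mathcal I|$, all these functions are $W$-decomposable. By (8), the function in the theorem is $f_{[N],w^-,w,\emptyset}$. $\blacksquare$

**Proof of Lemma 7.** Record $u$ reads the $k$ table positions $(i,J_i^{(u)})$. Fix a set $U$ of $j\le d$ records and reveal their $kj$ positions one at a time. Each repeats an earlier position with conditional probability at most $d/n$. So more than $\gamma kj$ repetitions occur with probability at most $2^{kj}(d/n)^{\gamma kj}$.

There are at most $N^j$ such sets, and $\sum_{j\ge1}\psi^j\le2\psi$. With probability at least $1-2\psi$, therefore, every $U$ with $1\le|U|\le d$ reads at least $(1-\gamma)k|U|$ distinct positions. Assume this.

Write $\sigma_{ij}=b_{ij}\zeta_{ij}$, where the $b_{ij}$ are Bernoulli variables with mean $\beta$, the $\zeta_{ij}$ are uniform signs, and all are independent. Let $g_u$ and $\xi_u$ be the products of the $b_{ij}$ and of the $\zeta_{ij}$ over the positions read by record $u$. Then $c_u=\rho g_u\xi_u$, and

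$$\mathbb E\prod_{u\in U}g_u\le\beta^{(1-\gamma)k|U|}.$$

Since $\gamma<1/2$, some position is read by exactly one record of $U$. Its sign makes $\mathbb E\prod_{u\in U}\xi_u=0$. $\blacksquare$

The proof of Theorem 8 needs a moment bound for each degree.

**Lemma 9.** *Let $r$, $c$, $A$ and $K$ be as in Theorem 8. If $0\le f\le e^W$ and $f(0)\le1$, then*

$$\big(\mathbb E|f^{=j}(c)|^r\big)^{1/r}\le2^{-j}A\qquad\text{for }0\le j\le K.$$

**Proof.** If $\|h\|_1\le1$ and $\|h\|_\infty\le e^W$, then $\mathbb E|h|^{1+\lambda}\le e^{\lambda W}$. Thus (2) gives

$$\sum_I\lambda^{|I|}\hat h(I)^2\le e^{2\lambda W}\qquad(0\le\lambda\le1).\tag{12}$$

Condition on $g$. Then $f^{=j}(c)^r$ is a polynomial of degree at most $rj\le d$ in $\xi$, so it has the same mean as under uniform signs. By (3),

$$\mathbb E|f^{=j}(c)|^r\le r^{jr/2}\,\mathbb EQ^{r/2},\qquad Q=\sum_{|I|=j}\rho^{2j}\hat f(I)^2\prod_{u\in I}g_u.$$

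Expand the power and write $B_i=I_1\cup\dots\cup I_{i-1}$. All unions that occur have size at most $rj/2\le d$, so

$$\mathbb EQ^{r/2}\le\sum_{|I_1|=\dots=|I_{r/2}|=j}\ \prod_{i=1}^{r/2}\rho^{2j}\hat f(I_i)^2\,\vartheta^{|I_i\setminus B_i|}.\tag{13}$$

Fix a set $B$. For $U\subseteq B$, let $f_U$ be obtained by averaging $f(z)\prod_{u\in U}z_u$ over the coordinates in $B$. Its coefficients are $\hat f(U\cup I')$ for $I'$ disjoint from $B$. It satisfies $\|f_U\|_1\le1$ and $\|f_U\|_\infty\le e^W$. Using $\rho\le1$ and (12), we get

$$\sum_{|I|=j}\rho^{2j}\hat f(I)^2\vartheta^{|I\setminus B|}\le\sum_{U\subseteq B}\sum_{I'\cap B=\emptyset}\kappa^{|I'|}\hat f_U(I')^2\le2^{|B|}e^{2\kappa W}.\tag{14}$$

For $B=\emptyset$ there is a better bound. Put $\Gamma=2^{r^2}$ and apply (12) with $\lambda=\Gamma\kappa\le1$. This gives

$$\sum_{|I|=j}\kappa^j\hat f(I)^2\le\Gamma^{-j}e^{2\Gamma\kappa W}.\tag{15}$$

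In (13), sum over $I_{r/2},\dots,I_2$ in turn using (14) with $|B|\le rj/2$, and then over $I_1$ using (15). We obtain

$$\mathbb E|f^{=j}(c)|^r\le\big(r^{r/2}\,2^{r^2/4}\,\Gamma^{-1}\big)^je^{r\Gamma\kappa W}.$$

For $r\ge4$ we have $r^{r/2}\le2^{r^2/4}$. The expression in parentheses is thus at most $2^{-r^2/2}\le2^{-r}$. $\blacksquare$

**Proof of Theorem 8.** In this proof, norms and expectations refer to the distribution of $c$. For a $W$-decomposable function $f$ on any dyadic interval, define

$$P_f=\sum_{j\le K}f^{=j}(c).$$

Let $\tilde P_f$ be the point of the interval $[0,f(c)]$ nearest to $P_f$, and put $D_f=|P_f-\tilde P_f|$. Since this interval contains zero, both $\tilde P_f$ and $D_f$ are at most $|P_f|$. By Lemma 9,

$$\|D_f\|_r\le\|P_f\|_r\le2A.\tag{16}$$

Let $\epsilon_i$ be the supremum of $\mathbb ED_f$ over the $W$-decomposable functions on dyadic intervals of length $2^i$. A function of one coordinate has degree at most $1\le K$, so $\epsilon_0=0$.

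Now let $f$ be $W$-decomposable on an interval of length $2^{i+1}$. Write $f=\mathbb E_\pi[f_1f_2]$, where $\pi$ denotes the weights of the convex combination. These weights do not depend on $c$. The two factors use disjoint coordinates, so

$$\mathbb E_\pi[P_{f_1}P_{f_2}]-P_f=\mathbb E_\pi\sum_{\substack{j_1,j_2\le K\\ j_1+j_2>K}}f_1^{=j_1}(c)f_2^{=j_2}(c).$$

By Lemma 9 and the Cauchy–Schwarz inequality, the $L_1$ norm of this difference is at most

$$A^2K2^{-K}\le2A^22^{-K/2}.\tag{17}$$

The number $\mathbb E_\pi[\tilde P_{f_1}\tilde P_{f_2}]$ lies in $[0,f(c)]$. Its distance from $P_f$ is therefore at least $D_f$, which gives

$$D_f\le\big|P_f-\mathbb E_\pi[P_{f_1}P_{f_2}]\big|+\mathbb E_\pi\big[\,|P_{f_1}|D_{f_2}+|P_{f_2}|D_{f_1}\big].\tag{18}$$

Put $\nu=(r-2)/(r-1)$, so that $(r-1)/r=\nu+(1-\nu)/r$. Hölder's inequality, interpolation between $L_1$ and $L_r$, and (16) yield

$$\mathbb E\big[|P_{f_1}|D_{f_2}\big]\le\|P_{f_1}\|_r\,\|D_{f_2}\|_1^{\nu}\,\|D_{f_2}\|_r^{1-\nu}\le4A^2\epsilon_i^{\nu}.$$

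The same bound holds with the factors exchanged. Together with (17) and (18), this gives

$$\epsilon_{i+1}\le2A^22^{-K/2}+8A^2\epsilon_i^{\nu}.$$

It follows by induction that

$$\epsilon_i\le(16A^2)^{r-1}\,2^{-K\nu^i/2}.$$

Indeed, since $(r-1)\nu=r-2$ and $A\ge1$, each of the two terms in the recursion is at most half of the bound claimed for $\epsilon_{i+1}$.

For $r\ge4$ we have $\log_2(1/\nu)\le1/((r-2)\ln2)\le3/r$. Thus $\nu^{\log_2N}\ge N^{-3/r}$, and $\epsilon_{\log_2N}\le\Delta$.

Finally, let $f$ be $W$-decomposable on $[N]$. Every monomial in $c$ of degree between $1$ and $K$ in distinct coordinates has mean zero, so $\mathbb EP_f=f(0)$. Since $f(c)\ge\tilde P_f\ge P_f-D_f$, we conclude that $\mathbb Ef(c)\ge f(0)-\Delta$. $\blacksquare$
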